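# The Convergence Rate of Randomized Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many best responses does it take to compute a good randomized sensing strategy? Does the answer depend on more than their approximation ratio? We study these questions for the RSENSE algorithm of Krause, Roper and Golovin. Suppose there are $m$ scenarios with monotone submodular payoffs in $[0,1]$, and the game has value at least $v$, where $v\le 1/10$. The best known bound for reaching value $(1-1/e-\varepsilon)v$ is $O(\ln m/(v\varepsilon^2))$ iterations, which is tight for an arbitrary $(1-1/e)$-approximate subroutine. We show that two standard subroutines with this ratio have different exponents.

For the greedy algorithm under a cardinality constraint, the answer is $\Theta(\ln m/(v\varepsilon^{3/2}))$ when $\varepsilon$ is small, $v\le\sqrt\varepsilon$ and $m$ is large. The lower bound holds for every method that mixes greedy responses. For the local search of Filmus and Ward, under any matroid constraint, $O(\ln m/(v\varepsilon))$ iterations suffice when $v\le\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the resulting worst-case support size is optimal among all polynomial-time algorithms, up to a factor that tends to $1$ as $v/\varepsilon\to0$.

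## 1 Introduction

We consider a defender who has a few sensors and a large area to protect. Any fixed deployment leaves a gap, so the defender randomizes, and an intruder picks the scenario that is worst for the chosen distribution. Krause, Roper and Golovin [2011] gave an efficient algorithm for this game, RSENSE. It simulates the intruder by multiplicative weights, answers each simulated intruder with an approximate best response, and returns the uniform distribution over the answers. The number of iterations therefore bounds both the number of optimization problems solved and the number of deployments the defender must be ready to carry out.

The existing analyses use only one fact about the best-response subroutine, its approximation ratio $\alpha=1-1/e$. With $m$ scenarios and game value at least $v$, they give $O(\ln m/(v\varepsilon^2))$ iterations for reaching $(\alpha-\varepsilon)v$ [Chen *et al.*, 2017]. The argument of Klein and Young [2015] shows that nothing better follows from the ratio alone. This bound is largest when sensors are scarce, so that $v$ is small.

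In this paper, we determine how far it can be improved in that regime.

| Subroutine | Worst-case iterations | Range | Lower bound applies to |
|---|---|---|---|
| Arbitrary (known) | $\Theta\big(\frac{\ln m}{v\varepsilon^{2}}\big)$ | all small $v$ | any mixture of its responses |
| Greedy | $\Theta\big(\frac{\ln m}{v\varepsilon^{3/2}}\big)$ | $v\le\sqrt\varepsilon$ | any mixture of greedy responses |
| Local search | $\Theta\big(\frac{\ln m}{v\varepsilon}\big)$ | $v\le\varepsilon$ | the support size of any efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |

The table is for cardinality constraints, and the lower bounds are for fixed small $v,\varepsilon$ and large $m$. The last upper bound holds for every matroid, which includes choosing one setting for each pan-tilt-zoom camera. In the last row we also find the leading constant as $v\to0$, for every target ratio below $\alpha$.

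The improvements come from one observation. Multiplicative weights converges slowly when a response earns much more than $v$ on a few scenarios and little on the others. But earnings above $v$ leave room for further gains elsewhere, so they force a submodular maximization algorithm to exceed $\alpha v$. This surplus is at least quadratic in the excess earnings for greedy, and at least linear for local search.

## 2 The Randomized Sensing Problem

Let $\mathcal V$ be a set of $n$ sensors and $\mathcal I$ a set of $m\ge2$ scenarios. Scenario $i$ has a sensing quality function $F_i:2^{\mathcal V}\to[0,1]$ with $F_i(\emptyset)=0$. Write $F(a\mid\mathcal A)=F(\mathcal A+a)-F(\mathcal A)$. Each $F_i$ is *monotone* and *submodular*:
$$F_i(a\mid\mathcal A)\ge F_i(a\mid\mathcal A')\ge0\quad\text{whenever }\mathcal A\subseteq\mathcal A'.$$
The feasible sets are either all sets of at most $k$ sensors or, more generally, the independent sets of a matroid of rank $k$.

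A *strategy* is a distribution $P$ over feasible sets. Its value is
$$\mathbf V(P)=\min_{i\in\mathcal I}\ \mathbb E_{\mathcal A\sim P}F_i(\mathcal A).$$
Throughout, $\alpha=1-1/e$, and we are given a number $v\in(0,1/10]$ such that
$$\mathrm{OPT}:=\max_P\mathbf V(P)\ge v .$$
We seek a strategy of value at least $\rho v$, where $\rho=\alpha-\varepsilon$ and $0<\varepsilon<\alpha$.

For a distribution $Q$ over scenarios, let $G_Q=\sum_iQ(i)F_i$. An *$\alpha$-best response* to $Q$ is a feasible set attaining an $\alpha$ fraction of the maximum of $G_Q$ over feasible sets. Under a cardinality constraint, a *greedy response* is obtained from $\emptyset$ by adding, $k$ times, a sensor with the largest marginal gain for $G_Q$. Ties may be broken in any way.

Our sharp bounds involve the function
$$J(\rho)=\max_{\theta\ge1}\,(1-e^{-\theta}-\theta\rho)=\begin{cases}\alpha-\rho,&1/e\le\rho<\alpha,\\ 1-\rho+\rho\ln\rho,&0<\rho\le1/e.\end{cases}$$
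The maximum is attained at $\theta_\rho=\max\{1,\ln(1/\rho)\}$. Taking $\theta=1$ gives $J(\alpha-\varepsilon)\ge\varepsilon$, and convexity of $J$ gives $J(\alpha-\varepsilon)\le\varepsilon/\alpha$.

## 3 The Convergence of RSENSE

RSENSE with step size $\theta>0$ starts from the uniform distribution $Q_1$. In iteration $t$ it computes a response $\mathcal A_t$ to $Q_t$ and sets
$$Q_{t+1}(i)\propto Q_t(i)\,e^{-\theta F_i(\mathcal A_t)} .$$
After $T$ iterations it returns the uniform distribution $\bar P$ over $\mathcal A_1,\dots,\mathcal A_T$. This is the algorithm of Krause *et al.* [2011], with their parameter $\beta$ set to $e^{-\theta}$.

We measure the progress made by a response $\mathcal A$ to $Q$ by
$$\Phi_\theta(\mathcal A,Q)=\frac1\theta\sum_iQ(i)\big(1-e^{-\theta F_i(\mathcal A)}\big).$$
The first lemma is the potential argument of Freund and Schapire [1999].

**Lemma 1.** *If $\Phi_\theta(\mathcal A_t,Q_t)\ge\phi$ for all $t$, then $\mathbf V(\bar P)\ge\phi-\frac{\ln m}{\theta T}$.*

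*Proof.* Telescoping the updates and using $1-x\le e^{-x}$,
$$e^{-\theta T\mathbf V(\bar P)}\le\sum_ie^{-\theta\sum_tF_i(\mathcal A_t)}=m\prod_t\big(1-\theta\,\Phi_\theta(\mathcal A_t,Q_t)\big)\le me^{-\theta T\phi}.\qquad\square$$

Now fix $Q$, write $G=G_Q$, and define the *overshoot* of a set by
$$W(\mathcal S)=\sum_iQ(i)\,(F_i(\mathcal S)-v)^+ .$$
Let $P^*$ be an optimal strategy. By monotonicity we may assume that it is supported on bases.

**Lemma 2.** *For every $\mathcal S\subseteq\mathcal V$,*
$$\mathbb E_{\mathcal O\sim P^*}\sum_{a\in\mathcal O}G(a\mid\mathcal S)\ \ge\ v-G(\mathcal S)+W(\mathcal S).$$

*Proof.* By submodularity the left side is at least $\mathbb E\,G(\mathcal S\cup\mathcal O)-G(\mathcal S)$. By monotonicity, each scenario satisfies
$$\mathbb E\,F_i(\mathcal S\cup\mathcal O)\ge\max\{v,F_i(\mathcal S)\}=v+(F_i(\mathcal S)-v)^+.$$
Average over $i\sim Q$. □

The usual analyses have no term $W(\mathcal S)$. It is available here because $P^*$ earns $v$ in every scenario separately.

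### 3.1 Greedy Responses

**Theorem 1.** *Under a cardinality constraint, RSENSE with greedy responses and $\theta\le1/10$ satisfies*
$$\mathbf V(\bar P)\ge\alpha v-\frac{\theta v^2}2-2\theta^2v-\frac{\ln m}{\theta T}.$$
*In particular, with $\theta=\min\{\sqrt\varepsilon/10,\ \varepsilon/v\}$ it reaches $(\alpha-\varepsilon)v$ once*
$$T\ge\max\Big\{\frac{30}{v\varepsilon^{3/2}},\ \frac3{\varepsilon^2}\Big\}\ln m .$$

*Proof.* Let $\mathcal S_0,\dots,\mathcal S_k$ be the greedy sets, and put $g_j=G(\mathcal S_j)$ and $W_j=W(\mathcal S_j)$. For $0\le j<k$ define
$$\sigma_j=k(g_{j+1}-g_j)-(v-g_j),\qquad\bar\sigma=\frac1k\sum_j\sigma_j .$$
The greedy choice and Lemma 2 give $\sigma_j\ge W_j\ge0$.

Write $g_k=(\alpha+\delta)v$. We unroll the recursion
$$v-g_{j+1}=(1-1/k)(v-g_j)-\sigma_j/k,$$
using $(1-1/k)^{k-1}\ge1/e$ and $(1-1/k)^k\le e^{-1-1/(2k)}\le(1-\frac1{3k})/e$. This gives
$$e\delta v\ \ge\ \bar\sigma+\frac v{3k}.\tag{1}$$
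In particular, $\delta>0$. We claim that
$$W_k\le(4\sqrt\delta+9\delta)\,v.\tag{2}$$

If $\delta>1$, this follows from $W_k\le g_k$. Otherwise let $\ell=\lceil\sqrt\delta\,k\rceil\le k$. By (1), some $j\in\{k-\ell,\dots,k-1\}$ satisfies
$$W_j\le\sigma_j\le k\bar\sigma/\ell\le e\sqrt\delta\,v.$$
Each greedy step $s$ gains at most $(v+\sigma_s)/k$. Hence, by monotonicity and (1),
$$W_k-W_j\le g_k-g_j\le\frac{\ell v}k+\bar\sigma\le\sqrt\delta\,v+3e\delta v.$$
Adding the two bounds proves (2).

For $x\in[0,1]$ we have $x^2\le vx+(x-v)^+$. So (2) gives
$$\sum_iQ(i)F_i(\mathcal S_k)^2\le vg_k+W_k\le v\,(v+4\sqrt\delta+10\delta).$$
Since $1-e^{-z}\ge z-z^2/2$ for $z\ge0$, and $\theta\le1/10$,
$$\Phi_\theta(\mathcal S_k,Q)\ge v\Big(\alpha-\frac{\theta v}2+\frac\delta2-2\theta\sqrt\delta\Big)\ge v\Big(\alpha-\frac{\theta v}2-2\theta^2\Big).$$
Lemma 1 yields the first claim. For the stated $\theta$ and $T$, its three error terms are at most $\varepsilon v/2$, $\varepsilon v/50$ and $\varepsilon v/3$. □

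The square root in (2) appears because greedy may incur all its overshoot in its last few steps, when little time remains to profit from it. Section 4 shows that this can happen.

### 3.2 Local Search Responses

Local search has no last steps. We use the non-oblivious local search of Filmus and Ward [2014]. Let $\mathcal S(t)$ retain each element of $\mathcal S$ independently with probability $t$. Up to scaling, their potential is
$$\Psi(\mathcal S)=\int_0^1\frac{e^{t-1}}t\,\mathbb E\,G(\mathcal S(t))\,dt .$$
For $a\notin\mathcal S$, its marginal gains are
$$\Psi(a\mid\mathcal S)=\int_0^1e^{t-1}\,\mathbb E\,G(a\mid\mathcal S(t))\,dt.\tag{3}$$
Put $\kappa=\min\{\theta,1\}\,v^2/3$. A *local search response* is a base $\mathcal S$ such that every base $\mathcal S-a+b$ satisfies $\Psi(\mathcal S-a+b)\le\Psi(\mathcal S)+\kappa/k$.

Such a base can be found with high probability in time polynomial in $n$, $m$ and $1/\kappa$. Estimate the gains (3) by sampling, to accuracy $\kappa/(8k)$, and make a swap whenever its estimated improvement exceeds $\kappa/(2k)$. Each swap then improves $\Psi$ by at least $\kappa/(4k)$, while $0\le\Psi\le k$ on bases.

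**Theorem 2.** *Under any matroid constraint, RSENSE with local search responses has the following guarantees.*

*(a) For $\theta\le1$,*
$$\mathbf V(\bar P)\ge\alpha v-\theta v^2-\frac{\ln m}{\theta T}.$$
*In particular, with $\theta=\min\{1,\varepsilon/(2v)\}$ it reaches $(\alpha-\varepsilon)v$ once*
$$T\ge\max\Big\{\frac2{v\varepsilon},\ \frac4{\varepsilon^2}\Big\}\ln m .$$

*(b) If $J(\rho)>2v$, then with $\theta=\theta_\rho$ it reaches $\rho v$ once*
$$T\ge\frac{\ln m}{v\,(J(\rho)-2v)}.$$

*Proof.* Let $\mathcal S$ be a local search response. Put $g(t)=\mathbb E\,G(\mathcal S(t))$ and $x_i=F_i(\mathcal S)$. For each base $\mathcal O$ there is a bijection $\pi:\mathcal S\to\mathcal O$, fixing $\mathcal S\cap\mathcal O$, such that every $\mathcal S-a+\pi(a)$ is a base [Brualdi, 1969]. With $\mathcal O\sim P^*$,
$$\begin{aligned}
\int_0^1e^{t-1}g'(t)\,dt&=\sum_{a\in\mathcal S}\Psi(a\mid\mathcal S-a)&&(4)\\
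&\ge\mathbb E\sum_{a\in\mathcal S}\Psi(\pi(a)\mid\mathcal S-a)-\kappa&&(5)\\
&\ge\int_0^1e^{t-1}\,\mathbb E\sum_{b\in\mathcal O}G(b\mid\mathcal S(t))\,dt-\kappa&&(6)\\
&\ge\int_0^1e^{t-1}\big(v-g(t)+\mathbb E\,W(\mathcal S(t))\big)\,dt-\kappa.&&(7)
\end{aligned}$$
Step (4) uses (3) and $g'(t)=\sum_{a\in\mathcal S}\mathbb E\,G(a\mid(\mathcal S-a)(t))$. Step (5) is local optimality. Step (6) uses (3) and diminishing returns, and step (7) is Lemma 2.

Since $\int_0^1e^{t-1}(g'+g)\,dt=G(\mathcal S)$ and $\int_0^1e^{t-1}dt=\alpha$, we obtain
$$G(\mathcal S)\ge\alpha v-\kappa+\int_0^1e^{t-1}\,\mathbb E\,W(\mathcal S(t))\,dt.\tag{8}$$

Next, $\mathbb E\,F_i(\mathcal S(t))\ge tx_i$. Indeed, if we order $\mathcal S$, each retained element contributes at least its marginal gain over all its predecessors. Together with $\int_0^1te^{t-1}dt=1/e$, this gives
$$\int_0^1e^{t-1}\,\mathbb E\,(F_i(\mathcal S(t))-v)^+\,dt\ge(x_i/e-\alpha v)^+ .$$
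Define $\chi(x)=x-(x/e-\alpha v)^+=\min\{x,\ \alpha(x+v)\}$. Then (8) implies
$$\sum_iQ(i)\,\chi(x_i)\ge\alpha v-\kappa.\tag{9}$$
Thus the guarantee survives even when large payoffs are discounted by a factor of about $\alpha$.

We next show that this discount covers the loss in the exponential update:
$$\frac{1-e^{-\theta x}}\theta\ge(1-\theta v)\,\chi(x)\qquad(0<\theta\le1,\ 0\le x\le1).\tag{10}$$
The left side is concave in $x$. The right side is piecewise linear, with one breakpoint $x_0=(e-1)v\le2v$. It therefore suffices to check $x=0$, $x_0$ and $1$.

At $0$ both sides vanish. At $x_0$ the left side is at least $x_0(1-\theta x_0/2)\ge(1-\theta v)x_0$. At $1$ it equals
$$\int_0^1e^{-\theta t}dt\ge\int_0^1e^{-t}\big(1+(1-\theta)t\big)\,dt=\alpha+(1-\theta)(1-2/e).$$
The right side at $1$ is at most $\alpha+(1-\theta)\alpha v$, and $\alpha v\le1-2/e$. This proves (10).

For $\theta\le1$, (9) and (10) give
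$$\Phi_\theta(\mathcal S,Q)\ge(1-\theta v)(\alpha v-\kappa)\ge\alpha v-\theta v^2.$$
Part (a) follows from Lemma 1.

For $\theta\ge1$, the function $y\mapsto1-(1-y)^\theta$ is concave and vanishes at $0$. Taking $y=1-e^{-x}\in[0,\alpha]$ shows that
$$1-e^{-\theta x}\ge\frac{1-e^{-\theta}}\alpha\,(1-e^{-x}).$$
Consequently,
$$\theta\,\Phi_\theta(\mathcal S,Q)\ge\frac{1-e^{-\theta}}\alpha\,\Phi_1(\mathcal S,Q)\ge(1-e^{-\theta})v-2v^2 .$$
At $\theta=\theta_\rho$ the right side is $\theta\rho v+v(J(\rho)-2v)$. Lemma 1 gives part (b). □

### 3.3 Worst-Case and Average-Case Performance

The TRSENSE algorithm of Krause *et al.* [2011] maximizes $\lambda\mathbf V(P)+(1-\lambda)\mathbb E_PG_R$ for a prior $R$. This is the worst-case value for the functions $\lambda F_i+(1-\lambda)G_R$. TRSENSE with $\beta=e^{-\lambda\theta}$ coincides with RSENSE on these functions with step size $\theta$. Theorems 1 and 2 therefore apply to it, with $v$ a lower bound on the optimum of the combined objective.

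## 4 Lower Bounds

We now answer three questions.

1. Could the improvements follow from the approximation ratio alone?
2. Could a better choice of the distributions $Q_t$, or of the final weights, improve the exponent $3/2$ for greedy?
3. Could any efficient algorithm use fewer deployments than RSENSE with local search?

### 4.1 Random Detectors

All three constructions use sensors that each detect a small random set of scenarios, as in Klein and Young [2015]. Let $D(q'\|q)$ be the relative entropy between Bernoulli distributions. For $q\le1/2$ and $q'=(1-\tau)q$ with $0<\tau<1$, we have the standard bounds
$$\tau^2q/2\le D(q'\|q)\le2\tau^2q.\tag{11}$$

**Lemma 3.** *Fix $\tau,\eta\in(0,1)$, and let $m$ be sufficiently large in terms of them. Let $m^{-\eta/8}\le q\le1/2$, and put*
$$q'=(1-\tau)q,\qquad K=\Big\lfloor\frac{(1-\eta)\ln m}{D(q'\|q)}\Big\rfloor .$$
*Draw $\mathcal B_1,\dots,\mathcal B_m\subseteq\mathcal I$ by placing each scenario in each set independently with probability $q$. With probability at least $0.9$, both of the following hold.*

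*(a) Every scenario lies in at least $(1-\eta)qm$ of the sets.*

*(b) For every $y\in\mathbb R_{\ge0}^m$ with at most $K$ nonzero entries, there is a distribution $Q^*$ on $\mathcal I$ with*
$$\sum_jy_jQ^*(\mathcal B_j)\le q'\sum_jy_j\qquad\text{and}\qquad Q^*(\mathcal B_j)\le(1+\eta)q\ \text{ for all }j.$$

*Proof.* Part (a) fails with probability $o(1)$, by Chernoff's inequality and a union bound. For (b), note that (11) gives $K\le m^{\eta/8+o(1)}$ and $q'K\to\infty$.

Fix a sequence $j_1,\dots,j_K$ of distinct indices. Call a scenario *unlucky* if, for every $\ell\le K$, it lies in at most $q'\ell$ of $\mathcal B_{j_1},\dots,\mathcal B_{j_\ell}$. Let $p$ be the probability that a given scenario is unlucky.

A real sequence with nonpositive sum has a cyclic shift whose prefix sums are all nonpositive: start just after a largest prefix sum. Apply this to the membership indicators minus $q'$. With $s=\lfloor q'K\rfloor$, we get
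$$p\ge\frac1K\Pr[\mathrm{Bin}(K,q)=s]\ge\frac{e^{-KD(s/K\|q)}}{K(K+1)}\ge\frac{1-\tau}{4K(K+1)}\,m^{-(1-\eta)}.$$
The last step uses $q'-1/K\le s/K\le q'$ and the bound $|\partial_xD(x\|q)|\le\ln\frac4{1-\tau}$ on $[q'/2,q']$. Hence $qpm\ge m^{5\eta/8-o(1)}$.

Being unlucky is a decreasing event. So, for any $j$, a scenario is both unlucky and in $\mathcal B_j$ with probability at most $qp$. Different scenarios are independent. By Chernoff's inequality, each of the following fails with probability at most $\exp(-m^{5\eta/8-o(1)})$:

- there are at least $(1-\eta/3)pm$ unlucky scenarios;
- at most $(1+\eta/3)qpm$ of them lie in a given $\mathcal B_j$.

There are at most $m^{K+1}\le\exp(m^{\eta/8+o(1)})$ choices of the sequence and of $j$. With probability $1-o(1)$, these statements therefore hold for all choices.

Given $y$, choose a sequence containing its support, in nonincreasing order of weight. Let $Q^*$ be uniform on the unlucky scenarios for that sequence. Summation by parts gives $\sum_jy_j\mathbf 1[i\in\mathcal B_j]\le q'\sum_jy_j$ for every unlucky $i$, which proves the first inequality. The second follows from $(1+\eta/3)/(1-\eta/3)\le1+\eta$. □

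### 4.2 Results

**Arbitrary Subroutines.** The first answer is essentially due to Klein and Young [2015]. We include it for comparison.

**Proposition 1.** *Let $v\le1/10$ and $\varepsilon\le1/4$. For all sufficiently large $m$, there is an instance with $\mathrm{OPT}\ge v$ and an $\alpha$-best response subroutine such that every mixture of its responses with value at least $(\alpha-\varepsilon)v$ uses $\Omega(\ln m/(v\varepsilon^2))$ sets.*

*Proof.* Apply Lemma 3 with $\eta=\varepsilon$, $\tau=3\varepsilon$ and $q=\alpha v/(1-\varepsilon)$. Let $k=1$. One sensor earns $v$ in every scenario, and sensor $j\in\{1,\dots,m\}$ earns $\mathbf 1[i\in\mathcal B_j]$. A set earns the maximum over its members.

By part (a) of the lemma, the best of sensors $1,\dots,m$ earns at least $\alpha v$ against any $Q$. It is thus an $\alpha$-best response, and the subroutine returns it. By part (b), a mixture of at most $K$ of these sensors has value at most $q'<(\alpha-\varepsilon)v$. Finally, (11) gives $K=\Omega(\ln m/(v\varepsilon^2))$. □

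**Greedy Responses.** The exponent in Theorem 1 is exact, whichever distributions the greedy algorithm is asked to answer.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le10^{-4}$ and $v\le\sqrt\varepsilon$. For all sufficiently large $m$, there is a cardinality-constrained instance in which one feasible set earns $v$ in every scenario, but every mixture of greedy responses with value at least $(\alpha-\varepsilon)v$ uses at least*
$$\frac{c\,\ln m}{v\,\varepsilon^{3/2}}$$
*sets. This holds however ties are broken.*

The instance starts from the familiar row-and-column example on which greedy is tight. We replace the last $\sqrt\varepsilon$ fraction of its rows by detectors of slightly larger average value.

*Proof.* Set
$$h=\lfloor\varepsilon^{-1/2}\rfloor\ge100,\qquad k=h^2,\qquad d=k-h,\qquad r_\ell=e^{-\ell/(k-1)} .$$
Then $v\le1/h$ and $\varepsilon\le1/k$. Write $r=r_d=e^{-h/(h+1)}\in(1/e,1/2)$ and $\gamma=vr/k$. Take sets $\mathcal B_j$ satisfying Lemma 3 with
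$$\eta=1/h,\qquad\tau=40/h,\qquad q=3\gamma(1+4/h)\le2v/k .$$
There are three kinds of sensors.

- There are $k$ *columns*. They see the $k$ vertical strips of width $1/k$ that partition the unit square.
- There are $d$ *rows*. Row $\ell\in\{0,\dots,d-1\}$ sees the horizontal strip between heights $r_{\ell+1}$ and $r_\ell$. Its area exceeds $r_\ell/k$, since $e^{-1/(k-1)}<1-1/k$.
- For each $j\le m$ there are $k$ identical *detectors of type $j$*.

Let $\operatorname{area}(\mathcal A)$ be the area seen by the rows and columns in $\mathcal A$. Let $N_i(\mathcal A)$ count the detectors in $\mathcal A$ whose type $j$ has $i\in\mathcal B_j$. Define
$$F_i(\mathcal A)=v\cdot\operatorname{area}(\mathcal A)+\frac13\min\{N_i(\mathcal A),1\}+\frac1{3h}\min\{N_i(\mathcal A),h\}.$$
These functions are monotone and submodular, with values in $[0,1]$. The $k$ columns together earn $v$ in every scenario.

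*Greedy never selects a column.* Fix $Q$, and consider a step before which no column has been selected. Greedy has so far taken rows in order of decreasing area. If it has taken $\ell<d$ rows, a column gains $vr_\ell/k$ and the next row gains strictly more.

If it has taken all $d$ rows, a column gains $\gamma$, and fewer than $h$ detectors have been selected. Let $\mu$ be the $Q$-mass of the scenarios with $N_i\ge1$.

- If $\mu\ge2v$, some selected type has $Q(\mathcal B_j)\ge2v/h$. Another copy of it gains at least $2v/(3h^2)>\gamma$, because every $N_i$ is below $h$.
- If $\mu<2v$, then by Lemma 3(a) some $\mathcal B_j$ contains scenarios with $N_i=0$ of total mass at least $(1-1/h)(1-2v)q$. A detector of that type gains at least $\gamma(1+4/h)(1-1/h)(1-2/h)>\gamma$.

In every case some sensor is strictly better than all columns.

*Small mixtures have low value.* Let $P$ be supported on $T$ greedy responses, with $hT\le K$. Each response contains $h+z$ detectors and omits $z$ rows, for some $z\ge0$ depending on the response. Mark $h$ detectors in each response. Let $y_j$ be the expected number of marked detectors of type $j$ under $P$, and take $Q^*$ from Lemma 3(b). We bound the payoff of $P$ against $Q^*$.

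The last two terms of $F_i$ sum to at most $\frac{1+1/h}3N_i$. Also, $(1+1/h)^2(1+4/h)\le1+7/h$. So the marked detectors contribute at most
$$\frac{1+1/h}3\,(1-\tau)qh\le\gamma(1+7/h)(h-40)\le\gamma(h-33),$$
and each unmarked detector contributes at most $\gamma(1+7/h)$.

All rows together would contribute $v(1-r)$. The $s$-th smallest row is worth more than $vr_{d-s}/k\ge\gamma(1+s/k)$. Replacing $z$ rows by unmarked detectors therefore gains at most
$$\gamma\sum_{s\ge1}\Big(\frac7h-\frac s{h^2}\Big)^+\le25\gamma .$$
It follows that
$$\mathbf V(P)\le v(1-r)+\gamma(h-8)=v\Big(1-r\Big(1-\frac1h\Big)-\frac{8r}k\Big).$$
Since $r=e^{-1}e^{1/(h+1)}\ge e^{-1}\frac{h+2}{h+1}$, we have $r(1-1/h)\ge e^{-1}(1-2/k)$. Thus
$$\mathbf V(P)\le\Big(\alpha-\frac6{ek}\Big)v<(\alpha-\varepsilon)v .$$

Finally, (11) gives $D(q'\|q)\le6400v/h^4$. So $hT\le K$ whenever $T\le h^3\ln m/(12800\,v)$, and $h^3=\Omega(\varepsilon^{-3/2})$. □

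**All Efficient Algorithms.** Our last bound allows any polynomial-time method. It differs from Theorem 2(b) only in that $-2v$ becomes $+10v$.

**Theorem 4.** *Fix rationals $v\in(0,1/10]$ and $\rho\in(0,\alpha)$. Consider cardinality-constrained instances with $\mathrm{OPT}\ge v$ whose payoffs are explicitly given weighted coverage functions. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns, with probability at least $2/3$ on all such instances with $m$ sufficiently large, a strategy of value at least $\rho v$ supported on at most*
$$\frac{\ln m}{v\,(J(\rho)+10v)}\tag{12}$$
*sets. For $\rho\le1/e$, there are instances with arbitrarily large $m$ on which no such strategy exists.*

*Proof.* Feige [1998] proved that, for every $\xi>0$, it is NP-hard to distinguish the following two cases, given a set system and an integer $k$:

- *Yes:* some $k$ sets cover the whole universe.
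- *No:* any $k$ sets cover at most an $\alpha+\xi$ fraction of it.

We let a share $b$ of the value come from detectors and the rest from such a coverage instance. Put $w=e^{-\theta_\rho}$ and $\psi(x)=1-x+x\ln x$. Let $b=1$ if $\rho\le1/e$, and $b=(\alpha-\rho)/(1-2/e)$ otherwise. In both cases $0<b\le1$ and
$$\alpha(1-b)+bw=\rho,\qquad b\,\psi(w)=J(\rho).\tag{13}$$

Let $u=1/((1-v)(1-2v))$. Since $v\le1/10$, we have $u\le1+4v$ and $u^2\le2$. Take a coverage instance with $\xi=vbw/2$, and draw the sets of Lemma 3 with
$$\eta=v,\qquad1-\tau=w/u,\qquad q=ubv/k .$$
A sufficiently large $m$, polynomial in the size of the instance, meets the hypotheses of the lemma. Suppose that its conclusions hold.

A sensor is a pair $(S,j)$, where $S$ is a set of the coverage instance and $j\le m$ is a type. Let $\operatorname{cov}(\mathcal A)$ be the fraction of the universe covered by the sets appearing in $\mathcal A$. The budget is $k$, and the payoffs are
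$$F_i(\mathcal A)=(1-b)v\cdot\operatorname{cov}(\mathcal A)+(1-v)\cdot\mathbf 1\big[\,i\in\mathcal B_j\text{ for some }(S,j)\in\mathcal A\,\big].$$
These are weighted coverage functions with values in $[0,1]$.

*Yes case.* Take $k$ covering sets and give each an independent uniform type. Put $x=(1-v)kq=bv/(1-2v)$. By Lemma 3(a), each scenario is detected with probability at least
$$1-e^{-x}\ge\frac x{1+x}\ge\frac{bv}{1-v}.$$
So $\mathrm{OPT}\ge(1-b)v+bv=v$.

*No case.* The inequality $\ln(1+z)\le z$ gives
$$D(q'\|q)\le q'\ln\frac{q'}q+(1-q')\,\frac{q-q'}{1-q}\le q\,\psi(w/u)+2q^2 .$$
Moreover, $u\,\psi(w/u)\le\psi(w)+u-1$. With (13) we obtain
$$kD(q'\|q)\le v\big(J(\rho)+8v\big)\le(1-v)\,v\big(J(\rho)+10v\big),$$
where the last step uses $J(\rho)\le1$ and $10v\le1$.

A strategy $P$ whose support size is at most (12) therefore uses at most $K$ types. Let $y_j$ be its expected number of sensors of type $j$, so that $\sum_jy_j\le k$. Against the distribution $Q^*$ of Lemma 3(b), its detection probability is at most $kq'=bwv$. By (13),
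$$\mathbf V(P)\le(1-b)v(\alpha+\xi)+(1-v)bwv\le\rho v-v^2bw/2<\rho v .$$
The slack allows us to round the constant $(1-b)v$ up to a rational. Coins of bias $q$ can be simulated with negligible error.

Now run the supposed algorithm, evaluate its output, and accept if it is a strategy of the required value and support size. A Yes instance is accepted with probability at least $0.6-o(1)$, and a No instance with probability at most $0.1+o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

If $\rho\le1/e$, then $b=1$ and the coverage term vanishes. The conclusions of both cases then hold for the same instance, which proves the last claim. □

For $v\le\varepsilon$, the bound (12) is at least $\ln m/(12v\varepsilon)$, matching Theorem 2(a). As $v/\varepsilon\to0$, Theorems 2(b) and 4 show that the least support size an efficient algorithm can guarantee is
$$(1+o(1))\,\frac{\ln m}{v\,J(\alpha-\varepsilon)},$$
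unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $\varepsilon\le1-2/e$ this is $(1+o(1))\ln m/(v\varepsilon)$, and RSENSE with local search attains it with the fixed parameter $\beta=1/e$.

## 5 Related Work

Krause *et al.* [2011] introduced RSENSE, building on Freund and Schapire [1999]. Their additive guarantee translates to $O(\ln m/(v\varepsilon)^2)$ iterations for our target. Chen *et al.* [2017] analyze the same dynamics for general objectives and obtain $O(\ln m/(v\varepsilon^2))$, the best earlier bound we know in terms of these parameters. Kawase and Sumita [2019] give approximation algorithms for randomized strategies under further constraints, and Wilder [2018] treats exponentially many scenarios. We are not aware of earlier work showing that subroutines with the same ratio give different convergence exponents.

Closest to our lower bounds is the work of Klein and Young [2015]. They use random set systems to show that Dantzig–Wolfe type methods need a number of iterations proportional to the width of the problem, here $1/v$, times $\ln m/\varepsilon^2$. Proposition 1 and Lemma 3 adapt their idea, and the cyclic shift in the lemma goes back to Dvoretzky and Motzkin [1947]. Their bound concerns approaching the optimum itself. It does not constrain a given subroutine that aims only for $\alpha$ times the optimum, as Theorems 1 and 2 demonstrate. Theorem 3 also applies to double-oracle methods such as that of Halvorson *et al.* [2009], provided that all their sensor sets are greedy responses.

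The recursion in Theorem 1 is that of Nemhauser *et al.* [1978], and the potential and exchange argument in Theorem 2 are those of Filmus and Ward [2014]. What we add to both is the overshoot term and its use in the convergence analysis. In online learning, it is known that bounding the variance by a power of the excess performance yields rates between $T^{-1/2}$ and $T^{-1}$ [Koolen *et al.*, 2016]. There such a bound is an assumption on the environment. Here the subroutine enforces it on every instance.

## 6 Conclusions

We determined the worst-case convergence rate of RSENSE when the value of the game is small relative to the accuracy. An arbitrary subroutine, the greedy algorithm and non-oblivious local search share the ratio $1-1/e$, but lead to the exponents $2$, $3/2$ and $1$ in $1/\varepsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, local search gives the sparsest strategies that can be guaranteed in polynomial time, including the leading constant as $v/\varepsilon\to0$.

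These results count iterations and deployments rather than running time, and a local search call costs more than a greedy call. Theorem 3 concerns greedy applied to mixtures of the given payoffs, not to transformed payoffs. Our lower bounds do not address the term $\ln m/\varepsilon^2$, which dominates Theorems 1 and 2 for larger $v$.
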